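# The Cost of Replacing Symplectic Gradient Adjustment by Gradient Information: Tight Bounds for Quadratic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Limited-Memory LRSGA (LM-LRSGA) approximates Symplectic Gradient Adjustment (SGA) using only the players' own gradients. It converges locally when the symmetric part of the game Hessian $H=S+A$ is positive definite. We determine the cost of weakening this hypothesis to the one that makes exact SGA a contraction. Consider two-player quadratic games of arbitrary dimension with $\|H\|\le L$ and $\operatorname{sym}((I-\tau A)H)\succeq cI$, where $L\ge 8c$. For small $\epsilon$, the worst-case number of game-gradient evaluations needed to reach relative error $\epsilon$ is, up to absolute constants,
$$
\Big(1+\frac1{\tau c}\Big)\,\vartheta\sinh(\pi\vartheta)\,\log\frac1\epsilon,\qquad \vartheta=\sqrt{\tau(L+c)}-\sqrt{\tau c}.
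$$
This is exponential in $\sqrt{\tau L}$, whereas the cost of exact SGA is polynomial. The lower bound allows randomization and unlimited memory, and a method that stores one curvature pair attains it. We also find the exact leading constant for $\tau c\le1/4$ and $\tau L\to\infty$. Finally, for every $\tau>0$ we construct games on which SGA converges at a dimension-free linear rate, while no gradient-only method does.

## 1 Introduction

In competitive optimization, two agents with strategies $x\in\mathbb R^m$ and $y\in\mathbb R^n$ minimize coupled losses $f$ and $g$. With $w=(x,y)$, interior Nash equilibria are zeros of the game gradient
$$
F(w)=\begin{pmatrix}\partial_xf(w)\\ \partial_yg(w)\end{pmatrix}.
$$
Its Jacobian splits as $H=S+A$, with $S$ symmetric and $A$ antisymmetric. SGA [4] uses $A$ to damp rotations:
$$
w_{k+1}=w_k-\eta\,(I-\tau A(w_k))F(w_k).
$$
Low-Rank SGA (LRSGA) [2] replaces $A$ by a secant approximation. LM-LRSGA, introduced by Foglia, Pisani and Colao [1], builds this approximation from the last $\ell$ gradient differences. The aim is to keep the stabilization provided by SGA while evaluating only $F$.

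The convergence theorem in [1] assumes $S\succ0$ at the equilibrium. Its proof treats the correction as a small perturbation and discards the favourable term $-\tau A^2\succeq0$. The full-memory analyses [2, 3] allow $S\succeq0$, but start from accurate Jacobians. Exact SGA needs less. Its linearization is a Euclidean contraction for small $\eta$ precisely when, for some $c,L>0$,
$$
\operatorname{sym}\big((I-\tau A)H\big)\succeq cI,\qquad \|H\|\le L. \tag{1}
$$
This is the inequality on which the proofs in [1] rest, and it can hold with $S$ indefinite. We ask at what cost a better secant update, a longer history, or any other use of $F$ can cover all such equilibria.

Assume $\kappa:=L/c\ge8$, and set
$$
\vartheta:=\sqrt{\tau(L+c)}-\sqrt{\tau c},\qquad K:=\Big(1+\frac1{\tau c}\Big)\vartheta\sinh(\pi\vartheta).
$$
For quadratic games of unrestricted dimension, we prove the following.

1. Under (1), $\Theta(K\log(1/\epsilon))$ evaluations of $F$ are necessary and sufficient to reach relative error $\epsilon\le1/(\kappa+\tau L)$ (Theorems 4.3 and 5.2). For example, when $\kappa=8$ and $\tau L\ge1$, exact SGA needs $O((\tau L)^2)$ steps per digit. The best gradient-only method needs $\Theta(\sqrt{\tau L}\,e^{\pi\sqrt{\tau L/2}})$ evaluations per digit.
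2. For $\tau c\le1/4$, the two bounds have the same explicit leading constant as $\epsilon\to0$ and then $\tau L\to\infty$ (Theorem 5.4).
3. If (1) is weakened to uniform linear convergence of SGA, there is no dimension-free bound, however small $\tau>0$ is (Theorem 6.1).

The exponential and dimension-dependent lower bounds use games with indefinite $S$. They limit extensions of the theorem in [1] and do not contradict it.

Lower bounds for games based on the spectrum of $H$ were developed in [5, 6] and sharpened for quadratic min-max problems in [7]. They give $\Omega(\kappa\log(1/\epsilon))$ under strong monotonicity, which is our lower bound when $\tau L=O(1)$. Dereziński, Epperly and Meyer [8] proved that solving orthogonal linear systems without products with the transpose requires linearly many queries.

The closest work is that of Chen, Epperly, Mahoney, Meyer and Urschel [9]. They determine, up to constants, the transpose-free complexity for normal matrices whose spectrum avoids a sector. We follow their route from queries to polynomials to Green's functions, the second step of which is classical [12]. Condition (1), however, excludes a parabola. Comparison with inscribed and circumscribed annular sectors indicates exponential growth but does not determine the exponent. In addition, our hard matrices must be Hessians of games, our upper bound must hold for non-diagonalizable $H$, and the leading constant requires a reduction that loses no factor in the number of queries.

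Section 2 fixes the model, and Section 3 describes the spectra allowed by (1). Sections 4 and 5 contain the lower and upper bounds. Section 6 treats spectral stability, and Section 7 concludes.

## 2 Preliminaries and Mathematical Framework

Norms are Euclidean or spectral. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

A *quadratic game* has quadratic losses, each convex in its player's own variable, and $F(w)=H(w-w^*)$ with $H$ invertible. Thus $w^*$ is its unique Nash equilibrium. We write $G:=(I-\tau A)H$ and denote by $\mathcal G(c,L,\tau)$ the quadratic games, of all dimensions, that satisfy (1). **In all complexity bounds for this class, $\tau>0$ and $L\ge8c>0$.**

A *gradient-only method* knows $m,n,c,L,\tau$ and a starting point $w_0$. It evaluates $F$ at $T$ adaptively chosen points and returns a point $w_{\rm out}$. It may use randomness and arbitrary measurable computations. Its *relative error* is $\|w_{\rm out}-w^*\|/\|w_0-w^*\|$. Let $T_\epsilon$ be the least $T$ for which some method has relative error at most $\epsilon$, with probability at least $1/2$, on every game in $\mathcal G(c,L,\tau)$ and from every $w_0\ne w^*$.

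LM-LRSGA is such a method. Its iteration is
$$
w_{k+1}=w_k-\eta(I-\tau\alpha_k)F(w_k),\qquad 
\alpha_k=\frac12\begin{pmatrix}0&M_k-N_k^\top\\ N_k-M_k^\top&0\end{pmatrix}.
$$
Let $(s_i^x,s_i^y)=w_{i+1}-w_i$ and $(y_i^f,y_i^g)=F(w_{i+1})-F(w_i)-(\varepsilon_xs_i^x,\varepsilon_ys_i^y)$. We need only the following consequence of the recursions in [1, Section 4], started with an empty history:
$$
M_k\in\operatorname{span}\{y_i^f(s_j^y)^\top:i,j<k\},\qquad N_k\in\operatorname{span}\{y_i^g(s_j^x)^\top:i,j<k\}. \tag{2}
$$

The rescaling $(H,c,L,\tau)\mapsto(tH,tc,tL,\tau/t)$ preserves (1) and $K$. Since $\kappa\ge8$, we have $\sqrt{\tau L/2}\le\vartheta\le\sqrt{\tau L}$. Hence
$$
K\asymp\kappa\quad\text{if }\tau L\le2,\qquad K\asymp\frac{\sqrt{\tau L}\,e^{\pi\vartheta}}{\min\{1,\tau c\}}\quad\text{if }\tau L\ge1. \tag{3}
$$

We also recall some potential theory [13]. Let $E\subset\mathbb C$ be a finite union of nondegenerate continua, with connected complement. Its Green's function $\Gamma_E\ge0$ is continuous and subharmonic on $\mathbb C$. It vanishes on $E$, is harmonic off $E$, and equals $\log|z|+O(1)$ at infinity. It decreases when $E$ grows. For the disc $|z|\le R$ it is $\log^+(|z|/R)$, and for $[-1,1]$ it is $\log|z+\sqrt{z^2-1}|$. We use two classical inequalities.

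* **Bernstein–Walsh** [13, Section 5.5]. If $\deg p\le T$, then $|p(z)|\le e^{T\Gamma_E(z)}\max_E|p|$.
* **Ahlfors–Beurling** [14, Section IV.6]. Let $D$ be a Jordan domain, $z_0\in D$, $b>\operatorname{Re}z_0$, and $J\subset\partial D\cap\{\operatorname{Re}z\ge b\}$. Suppose that, for $\operatorname{Re}z_0<t<b$, the section $D\cap\{\operatorname{Re}z=t\}$ is a segment of length $\theta(t)$ separating $z_0$ from $J$. Then the harmonic measure of $J$ at $z_0$ is at most $\frac8\pi\exp\big(-\pi\int_{\operatorname{Re}z_0}^b dt/\theta(t)\big)$.

Finally, if $z=\zeta^2-\frac14$ and $\zeta=\xi+i\sigma$, then
$$
\operatorname{Re}z+(\operatorname{Im}z)^2=(\xi^2-\tfrac14)(1+4\sigma^2). \tag{4}
$$
Thus the strip $|\xi|<\frac12$ parametrizes the inside of a parabola.

## 3 Spectral Analysis of the Contraction Condition

We first relate (1) to exact SGA and to the hypothesis of [1].

**Lemma 3.1.** *There is an $\eta>0$ with $\|I-\eta G\|<1$ if and only if $\operatorname{sym}(G)\succ0$. Under (1), the stepsize $\eta=c/(L^2(1+\tau^2L^2))$ gives*
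$$
\|I-\eta G\|^2\le1-\frac1{\kappa^2(1+\tau^2L^2)}.
$$
*Moreover, if $S\succeq\mu I\succ0$, $\|H\|\le L$ and $\tau\le2/L$, then (1) holds with $c=\mu/2$.*

*Proof.* The first two claims follow from
$$
\|(I-\eta G)v\|^2=\|v\|^2-2\eta\,v^\top Gv+\eta^2\|Gv\|^2,\qquad \|G\|^2\le L^2(1+\tau^2L^2).
$$
For the last claim,
$$
v^\top Gv=v^\top Sv+\tau\langle Av,Sv+Av\rangle\ge v^\top Sv-\tfrac\tau4\|Sv\|^2\ge\tfrac12v^\top Sv.\qquad\square
$$

The next lemma locates the spectrum. It also bounds the resolvent without any normality assumption.

**Lemma 3.2.** *If $H$ satisfies (1), then for all $z\in\mathbb C$ and all complex unit vectors $v$,*
$$
c-\operatorname{Re}z-\tau(\operatorname{Im}z)^2\le(1+\tau L+\tau|z|)\,\|(H-zI)v\|. \tag{5}
$$
*In particular, every eigenvalue $\lambda$ satisfies*
$$
|\lambda|\le L,\qquad\operatorname{Re}\lambda+\tau(\operatorname{Im}\lambda)^2\ge c. \tag{6}
$$
*Conversely, a real normal matrix whose eigenvalues satisfy (6) satisfies (1).*

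*Proof.* Put $r=(H-zI)v$. Then $v^*Av=i\operatorname{Im}(v^*Hv)=i(\operatorname{Im}z+\operatorname{Im}v^*r)$. Consequently
$$
c\le\operatorname{Re}v^*Gv=\operatorname{Re}z+\tau\operatorname{Im}z\,(\operatorname{Im}z+\operatorname{Im}v^*r)+\operatorname{Re}v^*(I-\tau A)r,
$$
which gives (5). If $H$ is normal, then $G$ is diagonal in the same orthonormal eigenbasis, with entries $(1-i\tau\operatorname{Im}\lambda)\lambda$. Their real parts are $\operatorname{Re}\lambda+\tau(\operatorname{Im}\lambda)^2$. $\square$

All our examples are symmetric games. Given $a>0$, a real square matrix $B$ with $aI\pm B$ invertible, and $u\ne0$, put $b=(aI+B)u$. The *game $(a,B,u)$* is
$$
f(x,y)=\tfrac a2\|x\|^2+x^\top(By-b),\qquad g(x,y)=f(y,x).
$$
It satisfies
$$
F(x,y)=(ax+By-b,\ ay+Bx-b),\qquad w^*=(u,u). \tag{7}
$$
In the orthogonal coordinates $(x\pm y)/\sqrt2$, its Hessian is $(aI+B)\oplus(aI-B)$.

**Proposition 3.3.** *Set $a=\min\{c,1/(4\tau)\}$ and*
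$$
\Sigma=\{z:\ |z|\le L-a,\ \ \tau(\operatorname{Im}z)^2\ge c-a+|\operatorname{Re}z|\}.
$$
*If $B$ is real and normal with spectrum in $\Sigma$, then the game $(a,B,u)$ belongs to $\mathcal G(c,L,\tau)$.*

*Proof.* Its Hessian is normal, and its eigenvalues $a\pm z$, with $z\in\Sigma$, satisfy (6). $\square$

## 4 Lower Bounds for Gradient-Only Methods

### 4.1 Reduction to polynomials

For a game $(a,B,u)$, let $\mathcal V_0=\{0\}$ and $\mathcal V_T=\operatorname{span}\{b,Bb,\dots,B^{T-1}b\}$. Since $b=(aI+B)u$,
$$
\delta_T:=\frac{\operatorname{dist}(u,\mathcal V_T)}{\|u\|}=\min\Big\{\frac{\|p(B)u\|}{\|u\|}:\ p\in\mathbb R[z],\ \deg p\le T,\ p(-a)=1\Big\}. \tag{8}
$$
An *$N$-fold copy* of this game is a game $(a,\,O(B\otimes I_N)O^\top,\,O(u\otimes e_1))$ with $O$ orthogonal. Its Hessian is orthogonally similar to the direct sum of $N$ copies of the original Hessian.

Part (i) below is a version for games of the Krylov simulation idea of Chewi et al. [10], which is also used in [8, 9]. Part (ii) adapts Nemirovsky's resisting oracle [11].

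**Lemma 4.1.** *Let $B$ be $d\times d$, and fix a gradient-only method that makes $T$ evaluations from $w_0=0$.*

*(i) On some $N$-fold copy with $N=8d(T+1)$, its relative error is at least $\delta_T/2$ with probability at least $2/3$.*

*(ii) If the method is deterministic and $\dim\mathcal V_{3T+2}=3T+2$, then on some $1$-fold copy its relative error is at least $\delta_{3T+2}$.*

*Proof.* (i) Fix the random seed of the method. We construct $O$ during the run, maintaining an isometry $O:\hat X\to X$ between two subspaces of $\mathbb R^{dN}$. Both are initially zero. There are two operations.

* To *pull* $v\notin X$, take a fresh standard Gaussian vector. Map its normalized projection on $\hat X^\perp$ to the normalized projection of $v$ on $X^\perp$.
* To *push* $\hat v\notin\hat X$, map its normalized projection on $\hat X^\perp$ to a uniformly random unit vector of $X^\perp$.

If the vector already lies in the relevant subspace, nothing is done.

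For a query $(x,y)$, pull $x$ and $y$, and set $\hat x=O^{-1}x$ and $\hat y=O^{-1}y$. Evaluate (7) at $(\hat x,\hat y)$ with the data $B\otimes I_N$ and $b\otimes e_1$. Push both components and return their images under $O$. At the end, pull both components of the output. Complete $O$ by a uniformly random isometry $\hat X^\perp\to X^\perp$.

A Haar orthogonal matrix, conditioned on its restriction to a subspace, is uniform among the extensions of that restriction. Each operation samples the next preimage or image from exactly this conditional law. By induction, the procedure has the same law as drawing a Haar matrix $O$ first and running the method on the corresponding copy.

At most $2(T+1)$ Gaussian vectors are used, and we draw them all in advance. Write each as $\sum_{i\le d}e_i\otimes\gamma_i$, and let $Z\subset\mathbb R^N$ be the span of all the resulting vectors $\gamma_i$. Then $Z$ is a uniformly random subspace of dimension $2d(T+1)=N/4$. Put
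$$
W_t=\mathcal V_t\otimes e_1+\mathbb R^d\otimes Z.
$$
Pulling preserves the inclusion $\hat X\subset W_t$. Also $(B\otimes I_N)W_t\subset W_{t+1}$ and $b\otimes e_1\in W_1$. Hence $\hat X\subset W_t$ after $t$ answers, and the preimages of both output components lie in $W_T$.

Let $P$ be the orthogonal projector onto $Z^\perp$. Applying $I\otimes P$ shows that every $\hat v\in W_T$ satisfies
$$
\|\hat v-u\otimes e_1\|\ge\delta_T\|u\|\,\|Pe_1\|.
$$
Since $\mathbb E(1-\|Pe_1\|^2)=1/4$, Markov's inequality gives $\|Pe_1\|\ge1/2$ with probability at least $2/3$. This holds for each seed, so Fubini's theorem provides one $O$ with the stated property.

(ii) Take $N=1$. When $\hat X=\mathcal V_j$, use $B^jb$ in place of the Gaussian vector, and make the other choices arbitrarily. Then $\hat X$ remains one of the spaces $\mathcal V_j$. In each query, the two pulls raise $j$ by at most two, and the two pushes together raise it by at most one. The preimages of the output components therefore lie in $\mathcal V_{3T+2}$. $\square$

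### 4.2 The parabolic channel

For large $\tau L$, the point $-a$ is connected to infinity only through long, narrow channels in the complement of $\Sigma$. This makes the Green's function exponentially small there.

**Lemma 4.2.** *For $a$ and $\Sigma$ as in Proposition 3.3, $\Gamma_\Sigma(-a)\lesssim1/K$.*

*Proof.* Rescale so that $\tau=1$, and put $R=L-a\ge7L/8$. If $L\le2$, then $a=c$ and $\Sigma\supset i[-R,R]$. Thus $\Gamma_\Sigma(-a)\le\operatorname{arsinh}(c/R)\lesssim1/\kappa$, and (3) applies.

Now let $L>2$. Define $\beta\in(0,\pi/2)$ by $\sin^2\beta=8/(7R)$. Then $\cos^2\beta>17/49$ and $\tan^2\beta<4/L$. Since $c\le R/7$, the set $\Sigma$ contains the two arcs $\{Re^{i\phi}:|\cos\phi|\le\cos\beta\}$. The Green's function of these arcs is
$$
\frac12\,\Gamma_{[-1,1]}\Big(\frac{z/R+R/z}{2\cos\beta}\Big)+\frac12\log\frac{|z|}R,
$$
where the singularities at $0$ cancel. On $|z|=R$ it is at most
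$$
\tfrac12\operatorname{arcosh}(1/\cos\beta)\le\tfrac12\tan\beta\le L^{-1/2}.
$$
The maximum principle, applied inside and outside this circle, yields
$$
\Gamma_\Sigma(z)\le\log^+(|z|/R)+L^{-1/2}\qquad(z\in\mathbb C). \tag{9}
$$

*Case $c\le1/4$.* Here $a=c$. Let $Y=\sqrt{L-1}$. The map $z=\zeta^2-\frac14$ sends the rectangle $|\xi|\le\frac12$, $|\sigma|\le Y$ into the disc $|z|\le R$. By (4), it sends the vertical sides into $\Sigma$. The point $-c$ is the image of $\xi_0=\sqrt{1/4-c}$, and
$$
\cos\pi\xi_0\le\pi(\tfrac12-\xi_0)\le2\pi c.
$$
The harmonic measure of each horizontal side at $\xi_0$ is at most its value in the corresponding half-strip, namely $\frac2\pi\arctan(\cos\pi\xi_0/\sinh\pi Y)$. Hence (9) gives
$$
\Gamma_\Sigma(-a)\le\frac{8c}{\sqrt L\,\sinh\pi Y}\lesssim\frac{c\,e^{-\pi\vartheta}}{\sqrt L},
$$
because $Y\ge\max\{1,\vartheta-1\}$.

*Case $c>1/4$.* Here $a=1/4$. Put $c'=c-1/4$ and consider the Jordan domain
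$$
D=\{z:\ |\operatorname{Re}z|<L-1,\ (\operatorname{Im}z)^2<c'+|\operatorname{Re}z|\}.
$$
On its closure, $|z|^2\le L^2-L+c'\le R^2$. Its curved sides therefore lie in $\Sigma$. We apply the Ahlfors–Beurling inequality at $-1/4$ to each vertical end, after a reflection for the left one. Both integrals are at least
$$
\int_{1/4}^{L-1}\frac{dt}{2\sqrt{c'+t}}=\sqrt{L+c-5/4}-\sqrt c\ge\vartheta-1.
$$
With (9), this gives $\Gamma_\Sigma(-a)\le\frac{16}\pi e^{-\pi(\vartheta-1)}L^{-1/2}$.

In both cases the claim follows from (3). $\square$

**Theorem 4.3.** *Let $L\ge8c$ and $\gamma=\Gamma_\Sigma(-a)\lesssim1/K$. For every gradient-only method with $T$ evaluations, there is a game in $\mathcal G(c,L,\tau)$ with $m=n\le32(T+2)^3$ on which its relative error from $w_0=0$ is at least $\frac12e^{-\gamma T}$, with probability at least $2/3$. Consequently, for $0<\epsilon<1/2$,*
$$
T_\epsilon\ge\frac1\gamma\log\frac1{2\epsilon}\gtrsim K\log\frac1{2\epsilon}.
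$$

*Proof.* We use the standard duality argument for normal matrices (cf. [15]). On the $(T+1)$-dimensional space of real polynomials of degree at most $T$, consider the compact set of functionals
$$
p\mapsto\operatorname{Re}(\omega p(z)),\qquad z\in\Sigma,\quad|\omega|=1.
$$
Its support function is $\max_\Sigma|p|$. By Bernstein–Walsh and the separation theorem, its convex hull contains the functional $p\mapsto e^{-\gamma T}p(-a)$. Carathéodory's theorem and the Cauchy–Schwarz inequality then give points $z_1,\dots,z_{T+2}\in\Sigma$ and weights $\nu_j\ge0$ of sum one such that
$$
e^{-2\gamma T}p(-a)^2\le\sum_j\nu_j|p(z_j)|^2\quad\text{for all these }p.
$$
Let $B=\operatorname{diag}(z_j)$ act on $\mathbb C^{T+2}\cong\mathbb R^{2T+4}$, and let $u=(\sqrt{\nu_j})_j$. As a real matrix, $B$ is normal with eigenvalues $z_j,\bar z_j\in\Sigma$. By Proposition 3.3, the game $(a,B,u)$ and all its copies lie in $\mathcal G(c,L,\tau)$. By (8), $\delta_T\ge e^{-\gamma T}$.

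Lemma 4.1(i) now proves the first claim. The second follows because events of probabilities at least $2/3$ and $1/2$ intersect. $\square$

For LM-LRSGA, the bound persists even when the parameters are tuned with full knowledge of the game.

**Corollary 4.4.** *For each $T$ there is a game in $\mathcal G(c,L,\tau)$ with $m=n=2T+4$, and there are starting points arbitrarily close to $w^*$, such that LM-LRSGA satisfies*
$$
\|w_k-w^*\|\ge e^{-\gamma T}\|w_0-w^*\|\qquad(0\le k\le T).
$$
*This holds simultaneously for all history lengths, stepsizes, correction weights and $\varepsilon_x,\varepsilon_y$, even if they vary with $k$.*

*Proof.* Take the game $(a,B,u)$ from the preceding proof and $w_0=0$. By (2) and (7), induction gives $x_k,y_k\in\mathcal V_k\subset\mathcal V_T$. The claim follows from $\delta_T\ge e^{-\gamma T}$. Starting at $(1-t)w^*$ is equivalent, by translation, to replacing $u$ with $tu$, which leaves $\delta_T$ unchanged. $\square$

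**Remark 4.5.** Products $Hv$ are differences of values of $F$. On the games (7), best responses and the players' own losses can also be computed from $F$. Access to these quantities therefore does not avoid the lower bound. What SGA uses in addition is
$$
H^\top v=\nabla^2f\,(v_x,0)+\nabla^2g\,(0,v_y).
$$
On quadratic games, this can be obtained by differences if the cross gradients $\partial_yf$ and $\partial_xg$ are also evaluated.

## 5 On the Optimality of the Lower Bound

### 5.1 A method with one curvature pair

Every real polynomial $p$ of degree $T$ with $p(0)=1$ is a product of $\lceil T/2\rceil$ real factors $1-\eta_jz+\eta_j'z^2$.

> **Algorithm 1 (one cycle associated with $p$).**
> For $j=1,\dots,\lceil T/2\rceil$:
> 1. $s\leftarrow F(w)/L$
> 2. $v\leftarrow F(w+s)-F(w)$
> 3. $w\leftarrow w-L(\eta_js-\eta_j'v)$

A cycle uses at most $T+1$ evaluations. On a quadratic game it multiplies $w-w^*$ by $p(H)$. We take $p$ to be a normalized Faber polynomial and estimate it through the resolvent, as in [16].

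**Lemma 5.1.** *Let $\Delta\not\ni0$ be a closed Jordan domain that is symmetric about the real axis and has a piecewise smooth boundary of length $|\partial\Delta|$. Suppose that the spectrum of $H$ lies in its interior and that*
$$
\frac{|\partial\Delta|}{2\pi}\max_{z\in\partial\Delta}\max\{\|(zI-H)^{-1}\|,\,|z|^{-1}\}\le M.
$$
*If $0<\epsilon\le1$ and $T\,\Gamma_\Delta(0)\ge\log(2M/\epsilon)$, then $\|p(H)\|\le\epsilon$ for a real polynomial $p$ of degree $T$ with $p(0)=1$. This polynomial depends only on $\Delta$ and $T$.*

*Proof.* Let $\Phi$ map the exterior of $\Delta$ conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. It extends continuously to $\partial\Delta$, and $\log|\Phi|=\Gamma_\Delta$. Let $\Phi_T$ be the polynomial part of $\Phi^T$, which is real by symmetry. The difference $\Phi^T-\Phi_T$ is analytic outside $\Delta$ and vanishes at infinity. Cauchy's formula therefore gives
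$$
\Phi_T(H)=\frac1{2\pi i}\oint_{\partial\Delta}\Phi(z)^T(zI-H)^{-1}dz,\qquad
\Phi_T(0)-\Phi(0)^T=\frac1{2\pi i}\oint_{\partial\Delta}\Phi(z)^T\frac{dz}z.
$$
Thus $\|\Phi_T(H)\|\le M$ and $|\Phi_T(0)|\ge2M/\epsilon-M\ge M/\epsilon$. Take $p=\Phi_T/\Phi_T(0)$. $\square$

**Theorem 5.2.** *Let $L\ge8c$ and $0<\epsilon\le1$. There is a polynomial, depending only on $c,L,\tau,\epsilon$, for which Algorithm 1 uses*
$$
O\Big(K\log\frac{\kappa+\tau L}\epsilon\Big)
$$
*evaluations and has relative error at most $\epsilon$ on all of $\mathcal G(c,L,\tau)$. Hence*
$$
T_\epsilon\asymp K\log(1/\epsilon)\qquad\text{for }\epsilon\le1/(\kappa+\tau L).
$$
*Moreover, suppose $F$ is only $C^1$ near a zero $w^*$, and $DF(w^*)$ satisfies (1). Then the cycle for $\epsilon=1/4$ at least halves the error in some ball around $w^*$.*

*Proof.* Let $a=\min\{c,1/(4\tau)\}$ and $\hat\tau=\max\{\tau,1/L\}$. Replacing $\tau$ by $\hat\tau$ leaves $a$ unchanged and, by (3), changes $K$ by a bounded factor. Rescale so that $\hat\tau=1$. Then $\tau\le1\le L$ and $a=\min\{c,1/4\}$. Set
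$$
c_1=c-\tfrac a2,\qquad R=L+\tfrac a2,\qquad\Delta=\{z:\ |z|\le R,\ \operatorname{Re}z+(\operatorname{Im}z)^2\ge c_1\}.
$$
Along the parabola, $|z|^2$ is a convex function of $(\operatorname{Im}z)^2$, and the vertex lies inside the circle. The two curves therefore meet exactly twice. So $\Delta$ is a closed Jordan domain bounded by two convex arcs, and $|\partial\Delta|\le4\pi R\le8\pi L$.

By (6), the spectrum of $H$ lies in the interior of $\Delta$. The resolvent norm is at most $2/a$ on the circle, and at most $8L/a$ on the parabolic arc by (5). Also $|z|\ge a/4$ on $\Delta$. We may thus take $M=32L^2/a$, which in the original units is at most $128(\kappa+\tau L)^2$.

To bound $\Gamma_\Delta(0)$, write $z=c_1+\zeta^2-\frac14$ on the rectangle
$$
|\xi|\le\tfrac12,\qquad|\sigma|\le Y:=\sqrt{L+c}+1.
$$
By (4), $\Gamma_\Delta(z)$ is harmonic in $\zeta$ inside the rectangle. On the horizontal sides, $|z|\ge Y^2-c_1\ge R+2\sqrt L$. There we have
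$$
\Gamma_\Delta(z)\ge\log(|z|/R)\ge\frac1{2\sqrt L}.
$$
The function $\operatorname{Re}\cos\pi\zeta=\cos\pi\xi\cosh\pi\sigma$ vanishes on the vertical sides. The maximum principle at the interior point $\zeta=\sqrt{1/4-c_1}$, which is real or purely imaginary, gives
$$
\Gamma_\Delta(0)\ge\frac{\cos(\pi\sqrt{1/4-c_1})}{2\sqrt L\,\cosh\pi Y}.
$$
If $c_1\le1/4$, then $c\le3/8$ and the numerator is at least $2c_1\ge c$. Otherwise the numerator equals $\cosh(\pi\sqrt{c-3/8})\ge\frac12e^{\pi(\sqrt c-1)}$. In both cases,
$$
\Gamma_\Delta(0)\gtrsim\min\{1,c\}\,L^{-1/2}e^{-\pi\vartheta}\asymp1/K.
$$
Since $K\gtrsim1$, Lemma 5.1 gives the upper bound. Theorem 4.3 gives the matching lower bound.

For $C^1$ fields, the cycle fixes $w^*$ and has Jacobian $p(DF(w^*))$ there. This matrix has norm at most $1/4$, which proves the last claim. $\square$

### 5.2 The leading constant

For $R\ge2$, define
$$
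\Sigma_R=\{|z|\le R:\ |\operatorname{Re}z|\le(\operatorname{Im}z)^2\},\qquad \Delta_R=\{|z|\le R:\ -\operatorname{Re}z\le(\operatorname{Im}z)^2\}.
$$
The symmetry of our hard games opens a second channel in $\Sigma_R$. The next lemma shows that it has no effect to leading order.

**Lemma 5.3.** *For $E=\Sigma_R$ and for $E=\Delta_R$, as $R\to\infty$ and uniformly in $0<t\le1/4$,*
$$
\Gamma_E(-t)=(1+o(1))\,\frac8{\pi e\sqrt R}\,e^{-\pi\sqrt R}\cos\big(\pi\sqrt{1/4-t}\big).
$$

*Proof.* We magnify the mouth of the left channel. Put $\zeta=\omega+i\sqrt R$, $z=\zeta^2-\frac14$, and
$$
v_R(\omega)=\tfrac12\sqrt R\;\Gamma_E(z),\qquad h_R(\omega)=\tfrac12\sqrt R\,\log(|z|/R).
$$
Then $h_R\to\operatorname{Im}\omega$ locally uniformly. The inclusions $\Sigma_R\subset E\subset\{|z|\le R\}$ and (9) give
$$
h_R^+\le v_R\le h_R^++\tfrac12.
$$
For bounded $\omega$ and large $R$, we have $z\notin E$ exactly when $|\operatorname{Re}\omega|<\frac12$ or $h_R(\omega)>0$. Hence every sequence $R\to\infty$ has a subsequence along which $v_R$ converges locally uniformly to a harmonic function $v$ on
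$$
D=\{\operatorname{Im}\omega>0\}\cup\{|\operatorname{Re}\omega|<\tfrac12\},
$$
with $v-(\operatorname{Im}\omega)^+$ bounded.

Let $\omega_0\in\partial D$. The subharmonic functions $v_R$ are locally uniformly bounded. Each vanishes on a vertical unit segment with an endpoint within $o(1)$ of $\omega_0$. Comparison with harmonic measure in a slit disc gives $v_R(\omega)\lesssim(|\omega-\omega_0|+o(1))^{1/2}$ near $\omega_0$. So $v$ vanishes on $\partial D$. By the maximum principle for bounded harmonic functions, these properties determine $v$, and the whole family converges.

The Schwarz–Christoffel map
$$
\psi(s)=\frac1\pi\Big(\sqrt{s^2-1}+\arcsin\frac1s\Big),\qquad\psi'(s)=\frac{\sqrt{s^2-1}}{\pi s},
$$
sends the upper half-plane onto $D$. It has $\psi(\pm1)=\pm\frac12$ and $\psi(s)=s/\pi+O(1)$ at infinity. Thus $v=\frac1\pi\operatorname{Im}\psi^{-1}$. Since $\psi(ir)=\frac i\pi\big(\sqrt{1+r^2}-\operatorname{arsinh}(1/r)\big)$, letting $r\downarrow0$ gives
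$$
v(-iY)\sim\frac2{\pi e}e^{-\pi Y}\qquad(Y\to\infty).
$$
In the lower half-strip, $v$ is a series in the functions $e^{j\pi\operatorname{Im}\omega}\cos(j\pi\operatorname{Re}\omega)$ with $j\ge1$ odd. Its first coefficient is therefore $2/(\pi e)$.

Now take $Y=\sqrt R-1$. On the rectangle $|\xi|\le\frac12$, $|\sigma|\le Y$, symmetry and separation of variables give
$$
\tfrac12\sqrt R\;\Gamma_E(\zeta^2-\tfrac14)=\sum_{j\ \rm odd}b_j\cos(j\pi\xi)\frac{\cosh j\pi\sigma}{\cosh j\pi Y}.
$$
The $b_j$ are the cosine coefficients of $v_R$ on $\operatorname{Im}\omega=-1$. They are uniformly bounded, and $b_1\to2e^{-\pi}/(\pi e)$ by bounded convergence. For odd $j$, $|\cos j\pi\xi|\le j\cos\pi\xi$. At $\sigma=0$, the terms with $j\ge3$ thus sum to $O(e^{-3\pi Y})\cos\pi\xi$. Setting $\xi=\sqrt{1/4-t}$ proves the claim. $\square$

**Theorem 5.4.** *As $\tau L\to\infty$, uniformly in $0<\tau c\le1/4$, the lower and upper limits of $T_\epsilon/\log(1/\epsilon)$ as $\epsilon\to0$ both equal*
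$$
(1+o(1))\,\frac{\pi e}8\,\frac{\sqrt{\tau L}\;e^{\pi\sqrt{\tau L}}}{\cos\big(\pi\sqrt{1/4-\tau c}\big)}.
$$

*Proof.* Rescale so that $\tau=1$. By Theorem 4.3, the lower limit is at least $1/\Gamma_{\Sigma_{L-c}}(-c)$.

For $0<t<c$, apply Lemma 5.1 to $\Delta=t+\Delta_{L+1}$. By Lemma 3.2, one value of $M$ serves the whole class. So the upper limit is at most $1/\Gamma_{\Delta_{L+1}}(-t)$.

Let $t\uparrow c$ and apply Lemma 5.3. Both $\sqrt{L-c}$ and $\sqrt{L+1}$ equal $\sqrt L+o(1)$, so the two bounds agree to leading order. $\square$

## 6 Spectral Stability and Dependence on the Dimension

Proposition 3.2 of [1] expresses stability through the spectral radius. One might therefore hope to assume only $\rho(I-\eta G)<1$, with uniform constants. We show that no dimension-free gradient bound holds under this assumption.

The construction starts from the cyclic shift, the classical hard example for GMRES [17]. The additional ingredient is a non-normal coupling that lets SGA converge although the eigenvalues of $H$ surround the origin.

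**Theorem 6.1.** *For all $\tau,L>0$ there are constants $a,\eta,C>0$ and $q\in(0,1)$, and a family of quadratic games satisfying*
$$
\partial^2_{xx}f=\partial^2_{yy}g=aI,\qquad\|H\|\le L,\qquad\|(I-\eta G)^k\|\le Cq^k\quad(k\ge0),
$$
*such that the following holds for every $T\ge1$, with $w_0=0$.*

*(i) Every deterministic gradient-only method with $T$ evaluations has relative error at least $\sqrt3/2$ on some game of the family with $m=n=6(T+1)$.*

*(ii) Every randomized one has relative error at least $\sqrt3/4$, with probability at least $2/3$, on some game of the family with $m=n=32(T+1)^3$.*

*Proof.* Let $r=\min\{L/4,\tau L^2/16\}$ and $a=r/2$. For $d\ge2$, let $U$ be the cyclic shift $Ue_i=e_{i+1}$ on $\mathbb R^d$, and put
$$
B=\begin{pmatrix}rU&\frac L2I\\0&rU^\top\end{pmatrix},\qquad u=\begin{pmatrix}(aI+rU)^{-1}e_1\\0\end{pmatrix}.
$$
The family consists of all copies of these games $(a,B,u)$. We have $\|H\|\le a+r+L/2\le L$.

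Diagonalizing $U$ shows that $H$ is unitarily similar to a direct sum of blocks
$$
H_\lambda=\begin{pmatrix}\lambda&L/2\\0&\bar\lambda\end{pmatrix},\qquad|\lambda-a|=r.
$$
The corresponding blocks of $A$ and $G$ are
$$
A_\lambda=\begin{pmatrix}i\operatorname{Im}\lambda&L/4\\-L/4&-i\operatorname{Im}\lambda\end{pmatrix},\qquad G_\lambda=(I-\tau A_\lambda)H_\lambda.
$$
Since $\operatorname{Re}\lambda\ge-r/2$ and $|\lambda|\ge r/2$,
$$
\operatorname{tr}G_\lambda=2\operatorname{Re}\lambda+2\tau(\operatorname{Im}\lambda)^2+\frac{\tau L^2}8\ge r,
$$
$$
\det G_\lambda=|\lambda|^2\Big(1+\tau^2(\operatorname{Im}\lambda)^2+\frac{\tau^2L^2}{16}\Big)\ge\frac{r^2}4.
$$
Both numbers are real and positive, so both eigenvalues of $G_\lambda$ have positive real part. By compactness of the circle, there are $\eta>0$ and $q_0\in(0,1)$ with $\rho(I-\eta G_\lambda)\le q_0$ for all these $\lambda$. The Schur form of a $2\times2$ matrix gives
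$$
\|(I-\eta G_\lambda)^k\|\le q_0^k+kq_0^{k-1}\|I-\eta G_\lambda\|.
$$
This proves the uniform bound for any $q\in(q_0,1)$.

On the other hand, $b=(e_1,0)$, so $\mathcal V_j=\operatorname{span}\{e_1,\dots,e_j\}\times\{0\}$ for $j\le d$. The equation defining $u$ gives $u_{i-1}=-u_i/2$ for $2\le i\le d$. Hence $\|u\|^2\le\frac43u_d^2$ and $\delta_{d-1}\ge\sqrt3/2$. Lemma 4.1(ii) with $d=3T+3$ proves (i), and Lemma 4.1(i) with $d=T+1$ proves (ii). $\square$

Since $2n+1$ evaluations determine an affine field on $\mathbb R^{2n}$, the linear dependence on the dimension in (i) is optimal.

## 7 Conclusions

We have determined, for quadratic games with $L\ge8c$, the gradient cost of reaching the equilibria at which exact SGA contracts. At high accuracy, the cost per digit is $\Theta(\kappa)$ when $\tau L=O(1)$, even if $S$ is indefinite. It remains polynomial in $\kappa$ exactly as long as $\tau L=O(\log^2\kappa)$, and it grows exponentially in $\sqrt{\tau L}$. Under spectral stability alone, it depends on the dimension.

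Longer histories and different secant updates cannot remove these barriers, whereas access to the cross gradients does. The matching method is an exact-arithmetic construction, and we have not studied its numerical stability. We also leave open whether LM-LRSGA itself converges on the whole class (1) for any choice of parameters.
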